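\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{Stability without Positive Circuits:\\ The Exact Graphs and an Exponential Bound on Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Katz studied the stability of isolated zeros of planar systems that have no positive circuit. We determine how far such stability extends. Given a directed graph, every isolated zero of every $C^\infty$ system without positive circuits, whose interactions lie in that graph, is Lyapunov stable if and only if each strongly connected component has at most two vertices and no directed path joins two components of size two. The obstruction which the linear theory misses is shown by an explicit polynomial system in $\R^3$. For these graphs the number of derivatives needed for stability in dimension $n$ is, in the worst case, $2^{n/2}$ up to a constant factor.
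\end{abstract}

\section{Introduction}
Thomas \cite{Th} proposed that a system cannot have several steady states unless its Jacobian contains a positive circuit, and Soul\'e \cite{So} proved this for nondegenerate zeros. Katz \cite{Ka} approached the planar case through a local question: if there are no positive circuits, must an isolated zero be stable? For sufficiently smooth planar systems he obtained stability when the zero is hyperbolic, when its Jacobian is nilpotent and nonzero, and, under an additional hypothesis, when exactly one eigenvalue vanishes. Related planar results, under spectral hypotheses, are in \cite{PR,Sa}.

In higher dimension the question has been studied for linear systems under the name of sign stability (\cite{QR,JKD}). There a circuit of length three or more may cause instability, while a matrix with negative diagonal, negative 2-circuits and no longer circuits is always stable. Angulo and Slotine \cite{AS} extended this criterion to nonlinear systems whose self inhibition is quantitatively strong enough. The three dimensional counterexamples to the Markus--Yamabe conjecture in \cite{Ci,CR} show that a Jacobian which is stable everywhere does not give global attraction. In those examples, as in \cite{AS}, the zero itself is a hyperbolic sink, so Katz's question does not arise.

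In this paper we answer the question for every interaction graph. In the plane none of the additional hypotheses is needed (Lemma \ref{plane}). With three variables stability fails, even for the chain $x\rightleftarrows y\rightleftarrows z$, which contains only the kinds of circuit that occur in the plane. We give a polynomial example whose Jacobian has all its eigenvalues in the open left half plane at every point except the zero, and a $C^\infty$ example whose zero is nondegenerate. For $C^\infty$ systems without positive circuits, a graph guarantees the stability of all isolated zeros exactly when its strongly connected components have at most two vertices and none of its 2-circuits lies downstream of another (Theorem \ref{class}).

Smoothness turns out to be essential. On these graphs $C^r$ is enough if $r\ge 2^{n/2+1}+2$, and we construct a $C^r$ counterexample whenever $r(r+1)<2^{n-4}$ (Theorems \ref{suff} and \ref{lower}). Thus the smoothness needed grows exponentially with the number of variables.

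\section{What are Admissible Systems?}
Let $F$ be a $C^1$ vector field on $\R^n$, or on an open cube centered at the origin, and write $a_{ij}=\partial F_i/\partial x_j$. We say that $\dot x=F(x)$ has \emph{no positive circuits} if at every point
\begin{equation}\label{npc}
a_{i_1i_2}a_{i_2i_3}\cdots a_{i_mi_1}\le0
\end{equation}
for all $m\ge1$ and all distinct $i_1,\dots,i_m$. In particular $a_{ii}\le0$.

Let $G$ be a directed graph on $\{1,\dots,n\}$ without loops. The field $F$ is \emph{admissible} for $G$ if it satisfies \eqref{npc}, and $a_{ij}\equiv0$ whenever $i\ne j$ and $j\to i$ is not an arc. Thus $G$ lists the permitted interactions. A field need not use all of them, and self inhibition is always permitted. We call $F$ \emph{damped} if each $F_i$ is strictly decreasing in $x_i$. A \emph{component} is a strongly connected component, and \emph{stable} means stable in the sense of Lyapunov.

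\section{Problem Description}
Let the origin be an isolated zero of an admissible field. We ask when $G$ forces it to be stable. The answer involves two conditions:
\begin{enumerate}
\item[(G1)] Every component of $G$ has at most two vertices.
\item[(G2)] No directed path leads from one component with two vertices to another.
\end{enumerate}
Besides the Poincar\'e--Bendixson theory we use three known results.

\paragraph{Univalence (\cite{GN}).} A $C^1$ map on a rectangle is injective if all principal minors of its Jacobian are positive everywhere.

\paragraph{Cascades (\cite{Vi}).} Let $\dot z=Z(z)$, $\dot w=W(w,z)$ be a $C^1$ system with a zero at the origin, and let $w=0$ be asymptotically stable for $\dot w=W(w,0)$. If $z=0$ is stable (resp.\ asymptotically stable) for $Z$, then so is the origin for the whole system.

\paragraph{Khovanskii's bound (\cite{Kh}).} Let $y_1,\dots,y_j$ solve $\dot y_i=P_i(y_1,\dots,y_i)$ on an interval, and let $P,P_1,\dots,P_j$ be polynomials of degree at most $d$. Then $P(y(t))$ either vanishes identically or has at most $C(j,d)$ zeros. (The usual statement counts simple zeros. Applying it to $P\pm\epsilon$ for small regular values gives this one.)

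\section{Preliminary Study}
We begin with one and two variables. The perturbation $F_\epsilon(p)=F(p)-\epsilon p$ is used as in \cite{So,PR}, and the estimate in Lemma \ref{plane} is a local form of Olech's flux argument \cite{Ol}.

\begin{lemma}\label{index}
Let $n\le2$, let $F$ satisfy \eqref{npc}, and let the origin be an isolated zero. For $\epsilon>0$ the only zero of $F_\epsilon$ is the origin, and it is a hyperbolic sink. The index of $F$ at the origin is $(-1)^n$.
\end{lemma}
\begin{proof}
All principal minors of $-DF_\epsilon$ are positive. This gives injectivity and, as $n\le2$, the sink. The degree on a small ball does not change as $\epsilon\to0$.
\end{proof}

We call an isolated planar zero a \emph{center} if near it the field is Hamiltonian and the Hamiltonian has a strict extremum there. All nearby orbits are then periodic and surround it.

\begin{lemma}\label{plane}
Under the assumptions of Lemma \ref{index} the origin is stable. Either it is asymptotically stable, or $n=2$ and it is a center. For damped $F$ it is asymptotically stable.
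\end{lemma}
\begin{proof}
For $n=1$ this follows from monotonicity. Let $n=2$, and let $B=\{|p|\le2\delta\}$ be a small disc with no other zero. There are $m,K>0$ such that, for all small $\epsilon$, we have $|F_\epsilon|\le K$ on $B$ and $|F_\epsilon|\ge m$ for $\delta\le|p|\le2\delta$. Let $\phi_t$ be the flow of $F_\epsilon$. The divergence is negative, so by Lemma \ref{index} and the Poincar\'e--Bendixson theorem every forward orbit which stays in $B$ tends to the origin.

Fix $p$ with $|p|<\delta$ and $K|p|/m\le\delta/2$. Let $[0,s^*]\subset[0,1]$ be the maximal interval of $s$ for which the forward orbit of $sp$ stays in $B$. These orbits tend to the sink uniformly in $s$, so
\[
\Lambda(s)=\max\Big\{\delta,\ \max_{t\ge0}|\phi_t(sp)|\Big\}
\]
is Lipschitz on $[0,s^*]$. Suppose that $\Lambda(s)>\delta$ and $\Lambda'(s)$ exists. The maximum is attained at some $t>0$, where $F_\epsilon$ is perpendicular to the radius, and $\Lambda'(s)$ is the radial component of $D\phi_t(sp)p$. Liouville's formula gives
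\[
|\Lambda'(s)|=\frac{|\det(F_\epsilon(\phi_t(sp)),D\phi_t(sp)p)|}{|F_\epsilon(\phi_t(sp))|}
\le\frac{|\det(F_\epsilon(sp),p)|}{m}\le\frac\delta2 .
\]
Hence $\Lambda(s^*)\le3\delta/2$. Orbits starting near $s^*p$ then also stay in $B$, so $s^*=1$. Letting $\epsilon\to0$ proves stability.

If the origin is not asymptotically stable, some orbit in $B$ has a limit set which avoids it. So $B$ contains a periodic orbit $\gamma$, which surrounds the origin. By Green's theorem the divergence vanishes inside $\gamma$, as in \cite[Lemma 5]{Ka}. There $F$ has a Hamiltonian which is constant on $\gamma$ and whose only critical point is the origin. This point is therefore a strict extremum. Finally, zero divergence on an open set forces $a_{11}=0$ there, which is impossible for damped $F$.
\end{proof}

The \emph{frozen system} of a component consists of its own equations, with all other variables set to zero.

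\begin{lemma}\label{frozen}
Let $G$ satisfy (G1), and let the origin be an isolated zero of an admissible field. Then it is an isolated zero of every frozen system.
\end{lemma}
\begin{proof}
Choose a component with no outgoing arcs, call its variables $w$, and write $F=(Z(z),W(w,z))$. A zero of $W(\cdot,0)$ gives a zero of $F$, so $w=0$ is isolated. Its index is nonzero by Lemma \ref{index}. Hence for small $z$ the field $W(\cdot,z)$ has a zero which tends to $0$ with $z$. It follows that $z=0$ is an isolated zero of $Z$, and we conclude by induction.
\end{proof}

\begin{theorem}\label{damped}
If $G$ satisfies (G1), every isolated zero of a damped admissible $C^1$ field is asymptotically stable.
\end{theorem}
\begin{proof}
Apply Lemmas \ref{plane} and \ref{frozen} and the cascade theorem to one component after another.
\end{proof}

\section{Periodic Solutions under a Feedforward Input}
Without damping a frozen system may be a center. We must then show that the upstream variables cannot push a solution across its periodic orbits. Consider a $C^r$ system, $3\le r<\infty$, with a zero at the origin:
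\begin{align}
\dot z_i&=Z_i(z_1,\dots,z_i), & \partial Z_i/\partial z_i&\le0\quad(1\le i\le k),\label{tri}\\
\dot w&=W(w,z), & \operatorname{div}_wW&\le0\quad(w\in\R^2).\label{osc}
\end{align}

\subsection{The Speed of the Input}
Fix $b>0$ such that $Z$ is $C^r$ on $[-3b,3b]^k$, and let $z(t)$, $t\ge0$, be a solution of \eqref{tri} in $[-b,b]^k$. The constants $c,C$ below depend on $Z,b,r$, but not on the solution. For $0<v\le1$, a \emph{$(j,v)$-burst} is a connected component of $\{t\ge0:|\dot z_j|>v/2\}$ which contains a time with $|\dot z_j|\ge v$. Since $z_j$ is monotone on it, its length is at most $4b/v$. We count bursts by piecewise polynomial approximation, in the spirit of Yomdin \cite{Yo}.

\begin{lemma}\label{window}
A time interval of length $T\ge1$ contains at most $C(T^j/v)^{j/r}$ of the $(j,v)$-bursts.
\end{lemma}
\begin{proof}
Put $h=c(v/T^j)^{1/r}$. For $i\le j$ glue the Taylor polynomials of degree $r-1$ of $Z_i$ at the points of $h\mathbb Z^i$, using the piecewise multilinear partition of unity of this grid. The result $\tilde Z_i(z_1,\dots,z_i)$ is Lipschitz, is a polynomial of degree at most $r+k$ on each closed grid cube, and satisfies $|\tilde Z_i-Z_i|\le Ch^r$ on $[-2b,2b]^i$.

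Let $\tilde z$ solve the approximate system and agree with $z$ at the start of the interval. Since $Z_i$ is nonincreasing in $z_i$, the errors $e_i=|\tilde z_i-z_i|$ satisfy $\dot e_i\le C(h^r+\sum_{l<i}e_l)$ almost everywhere. Hence $e_i\le Ch^rT^i$. For $c$ small, $\tilde z$ stays in $[-2b,2b]^j$ and
\begin{equation}\label{close}
|\tilde Z_j(\tilde z)-\dot z_j|\le v/8 .
\end{equation}

We claim that the interval can be cut into at most $Ch^{-i}$ pieces, on each of which $(\tilde z_1,\dots,\tilde z_i)$ stays in one closed grid cube. This is trivial for $i=0$. Take a piece for $i-1$ and one of the at most $C/h$ grid levels $a$. By Khovanskii's bound the piece splits into at most $C$ intervals on which $\tilde Z_i(\tilde z_1,\dots,\tilde z_{i-1},a)$ is either nonnegative or nonpositive. On each of them one of the half lines $\tilde z_i\ge a$, $\tilde z_i\le a$ is forward invariant. So after one more cut $\tilde z_i-a$ does not change sign. Making these cuts for all $a$ proves the claim.

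Now take $i=j$. If a burst contains neither $t=0$ nor an endpoint of a piece, then by \eqref{close} the function $\tilde Z_j(\tilde z)^2-(3v/4)^2$ changes sign in it. Khovanskii's bound allows at most $C$ such bursts in each piece. The total is therefore at most $Ch^{-j}$.
\end{proof}

\begin{lemma}\label{speed}
Let $q=2^{k+4}/r$ and assume $r-2>q$. If $s=\sup_t|\dot z(t)|\le1$, in the maximum norm, then
\[
\int_0^\infty|\dot z|^{r-1}dt\le Cs^{r-2-q}.
\]
\end{lemma}
\begin{proof}
We show that there are at most $Cv^{-q_j}$ of the $(j,v)$-bursts, where
\[
q_1=0,\qquad q_j=2q_{j-1}+j(2j+1)/r .
\]
For $j=1$ this holds because $|\dot z_1|$ is nonincreasing. For $j>1$, differentiating \eqref{tri} gives $\frac{d}{dt}|\dot z_j|\le C\max_{i<j}|\dot z_i|$. In a burst which does not contain $t=0$, the speed $|\dot z_j|$ gains $v/2$ in time at most $4b/v$. Hence this burst meets an $(i,cv^2)$-burst with $i<j$. By induction there are at most $Cv^{-2q_{j-1}}$ of the latter. The $(j,v)$-bursts which meet a given one lie in an interval of length $C/v^2$, so by Lemma \ref{window} there are at most $Cv^{-j(2j+1)/r}$ of them. This completes the induction.

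Since $\sum_{j\ge1}j(2j+1)2^{-j}=14$, all $q_j\le q$. Thus $\{t:|\dot z|\ge v\}$ has measure at most $Cv^{-1-q}$. Multiply by $(r-1)v^{r-2}$ and integrate over $0<v<s$.
\end{proof}

\subsection{An Almost Monotone Area}
The next construction follows the classical one for adiabatic invariants of high order (\cite{Kr}). Here the orbits need not be closed when $z\ne0$, and we obtain an inequality instead of a conservation law.

\begin{lemma}\label{area}
Let $W(\cdot,0)$ have a center at the origin, let $\gamma$ be a small periodic orbit, and let $I(w)$ be the area enclosed by the orbit through $w$. Near $\gamma\times\{0\}$ there is a $C^1$ function $\mathcal A(w,z)$ with $\mathcal A(w,0)=I(w)$ such that, along solutions of (\ref{tri}--\ref{osc}),
\[
\dot{\mathcal A}\le C|Z(z)|^{r-1}.
\]
\end{lemma}
\begin{proof}
Put $N=r-1$. Near $\gamma$ use action-angle coordinates $(\theta,I)$ for $W(\cdot,0)$, with $\theta\in\R/\mathbb Z$. They are $C^r$ and preserve area. Equation \eqref{osc} becomes
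\[
\dot I=R(\theta,I,z),\qquad\dot\theta=\Theta(\theta,I,z),
\]
where $R,\Theta\in C^N$, $R(\theta,I,0)=0$ and $\Theta(\theta,I,0)=\omega(I)\ne0$. For a function $\rho(\theta,A,z,\xi)$, where $\xi\in\R^k$ is an independent variable, set
\[
E[\rho]=R(\theta,\rho,z)-\Theta(\theta,\rho,z)\,\partial_\theta\rho-\partial_z\rho\cdot\xi-\partial_\xi\rho\cdot DZ(z)\xi .
\]
For $(A,z)$ near $(I(\gamma),0)$ we construct $\rho=\sum_{m<N}\rho_m$ and $\lambda=\sum_{m<N}\lambda_m$, with terms homogeneous of degree $m$ in $\xi$, such that $\lambda$ does not depend on $\theta$ and
\begin{equation}\label{hom}
\int_0^1\rho\,d\theta=A,\qquad E[\rho]=\lambda+O(|\xi|^N).
\end{equation}

In degree zero put $\rho_0=A+\sigma$, where $\sigma$ is $C^1$ in $\theta$ with mean zero. The equation is $R-\Theta\,\partial_\theta\sigma-\lambda_0=0$. At $z=0$ it has the solution $(\sigma,\lambda_0)=(0,0)$. Its linearization $(\sigma,\lambda_0)\mapsto-\omega\,\partial_\theta\sigma-\lambda_0$ is an isomorphism onto the continuous functions of $\theta$. The Implicit Function Theorem gives a solution of class $C^N$ in $(A,z)$.

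In degree $m\ge1$ we seek $\rho_m$, again $C^1$ in $\theta$ with mean zero, such that
\begin{equation}\label{lin}
(R_I-\Theta_I\,\partial_\theta\rho_0)\rho_m-\Theta\,\partial_\theta\rho_m-\partial_\xi\rho_m\cdot DZ(z)\xi-\lambda_m=S_m .
\end{equation}
The coefficients are evaluated at $I=\rho_0$. The term $S_m$ is a polynomial in $\partial_z\rho_{m-1}\cdot\xi$, in $\rho_l$ and $\partial_\theta\rho_l$ for $l<m$, and in the $I$-derivatives of $R,\Theta$ of order at most $m$. At $z=0$ the left side is $-\omega\,\partial_\theta\rho_m-\mathcal D\rho_m-\lambda_m$, where $\mathcal Dp=\partial_\xi p\cdot DZ(0)\xi$ acts on homogeneous polynomials of degree $m$.

The eigenvalues of $\mathcal D$ are sums of eigenvalues of the triangular matrix $DZ(0)$, so they are real. Taking Fourier coefficients in $\theta$ shows that the operator on $(\rho_m,\lambda_m)$ is injective. It is a compact perturbation of the isomorphism obtained for $\mathcal D=0$. Hence it is invertible, and it remains so for nearby $(A,z)$. By induction $S_m$, $\rho_m$ and $\lambda_m$ are of class $C^{N-m}$ in $(A,z)$. Thus $\rho$ is $C^1$, and Taylor's formula in $\xi$ gives \eqref{hom}.

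Now integrate $E[\rho]$ over $\theta$. Its last two terms contribute zero, since the mean of $\rho$ is $A$. Its first two terms give the outward flux of $W(\cdot,z)$ through the closed curve $I=\rho$, which is nonpositive by \eqref{osc}. So $\lambda\le C|\xi|^N$, and by \eqref{hom} we get $E[\rho]\le C|\xi|^N$ for every $\theta$.

Define $\mathcal A$ implicitly by $I=\rho(\theta,\mathcal A,z,Z(z))$. This is possible for small $z$, because $\rho(\theta,A,0,0)=A$. Differentiating along a solution gives $\partial_A\rho\cdot\dot{\mathcal A}=E[\rho]$ at $\xi=Z(z)$, and $\partial_A\rho$ is close to $1$.
\end{proof}

\begin{theorem}\label{suff}
Let $G$ have $n$ vertices and satisfy (G1) and (G2), and let $r\ge2^{n/2+1}+2$ be an integer. Then every isolated zero of an admissible $C^r$ field is stable.
\end{theorem}
\begin{proof}
We go through the components in the order of the arcs, and show that the variables $w$ of each stay small when the initial point is small. Let $z\in\R^k$ be the other variables from which this component can be reached. They form an autonomous system, which is stable by induction. By Lemmas \ref{plane} and \ref{frozen} and the cascade theorem, we need only treat the case where $k\ge1$ and the frozen system of $w$ is a center.

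By (G2) the system for $(z,w)$ then has the form (\ref{tri}--\ref{osc}). Since $k\le n-2$, we have $r(r-2)>2^{k+4}$, and Lemma \ref{speed} applies. Take an arbitrarily small periodic orbit $\gamma$ and a thin annulus $|I-I(\gamma)|\le\eta$. For small $z$ the function $\mathcal A$ is defined on it and $|\mathcal A-I|\le\eta/2$. A solution which crosses the annulus outward must raise $\mathcal A$ by at least $\eta$. By Lemmas \ref{speed} and \ref{area} the increase is at most $Cs^{r-2-q}$, and $s\to0$ as the initial point tends to the origin. Hence solutions starting close enough never cross.
\end{proof}

\section{Unstable Fixed Points}
We now show that the hypotheses of Theorems \ref{damped} and \ref{suff} are needed. The examples are arranged by the multiplicity of the zero eigenvalue.

\subsection{A Simple Zero Eigenvalue}
Consider
\begin{equation}\label{poly}
\begin{aligned}
\dot x&=y-x^5,\\
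\dot y&=-x-(z-9x)^3-10^6\big(x^5+(x+z)^5\big)-y^5,\\
\dot z&=y+y^2+y^3-z^3+(y-z)^5 .
\end{aligned}
\end{equation}
The terms of degree at most three cause the instability. Those of degree five provide damping and the correct signs in the whole space.

\begin{lemma}\label{chain}
System \eqref{poly} is damped and is admissible on $\R^3$ for $x\rightleftarrows y\rightleftarrows z$. Its only zero is the origin, where the eigenvalues are $0,\pm i$. At every other point all eigenvalues of the Jacobian have negative real part. The origin is unstable.
\end{lemma}
\begin{proof}
We have $a_{12}=1$, $a_{32}>0$ and $a_{23}\le0$, with $a_{23}=0$ only if $x=z=0$. Put $S=x^2+(x+z)^2$. Then $(z-9x)^2\le101S$, so
\[
-a_{21}\ge1-2727S+\tfrac52\cdot10^6S^2>0 .
\]
The diagonal entries are $-a,-b,-c$, where $a=5x^4$, $b=5y^4$ and $c=3z^2+5(y-z)^4$. So the system is damped and admissible. At a zero, the first and third equations force $x,y,z$ to have the same sign, and then the second forces them to vanish.

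Let $p=-a_{12}a_{21}>0$ and $q=-a_{23}a_{32}\ge0$. The Routh--Hurwitz conditions are $a+b+c>0$ together with
\[
abc+pc+qa>0,\qquad (a+b)(b+c)(c+a)+p(a+b)+q(b+c)>0 .
\]
Away from the origin, $c>0$ except on the $x$ axis, where $qa>0$. Also $a+b>0$ except on the $z$ axis, where $qc>0$. So the conditions hold.

To prove instability put $w=z-x$. Give $x$ and $y$ weight $3$ and $w$ weight $2$, and write $O_m$ for a polynomial all of whose monomials have weight at least $m$. Let
\[
I=\tfrac12(x^2+y^2),\qquad
\Gamma(x,w)=\int_0^x\Big[(w-8\tau)^3+10^6\big(\tau^5+(w+2\tau)^5\big)\Big]d\tau .
\]
Then
\[
\dot y=-x-\Gamma_x-y^5,\qquad \dot w=y^2-w^3-3w^2x+O_8,\qquad \Gamma_w=3w^2x-24wx^2+O_9 .
\]
Consequently
\[
\frac d{dt}(I+\Gamma)=\Gamma_w\dot w+O_{18}=3w^2xy^2-3w^5x-24wx^2y^2+15w^4x^2+O_{15}.
\]
The time derivative of a monomial $P$ of weight $m$ is $LP+O_{m+3}$, where $L=y\partial_x-x\partial_y$. We have $L(xy)=2(I-x^2)$ and $L(x^3y-xy^3)=8x^2y^2-4I^2$. Hence the polynomials
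\[
V=I+\Gamma+w^2y^3-3w^5y+3w(x^3y-xy^3)+\tfrac{15}2w^4xy,\qquad U=w-\tfrac12xy
\]
satisfy $V=I+O_9$, $U^3=w^3+O_{10}$ and
\begin{equation}\label{UV}
\dot V=3wI(5w^3-4I)+O_{15},\qquad\dot U=I-w^3+O_7 .
\end{equation}

Let $\nu=(|w|^3+I)^{1/6}$, so that $|O_m|\le C\nu^m$ near the origin. Put $s=V/U^3$ and
\[
K=\{\nu\le\nu_0,\ \ 0<U\le\delta,\ \ 0.9\le s\le1.1\}.
\]
On $K$ we have $\nu^6\le2.1U^3+C\nu^9$. Fix $\nu_0$ so small that this implies $\nu\le CU^{1/2}$. For small $\delta$ the set $K$ then avoids $\nu=\nu_0$, and \eqref{UV} gives on $K$
\[
\dot V=3U^7\big(s(5-4s)+O(U^{1/2})\big),\qquad
\dot s=-3U^2\big(s(s-1)+O(U^{1/2})\big).
\]
For small $\delta$ the field points into $K$ on the faces $s=0.9$ and $s=1.1$, and $\dot V\ge\frac12V^{7/3}$ in $K$. So every solution starting in $K$ reaches $U=\delta$. The points $(x,y,w)=(0,\sqrt2\,\epsilon^3,\epsilon^2)$ lie in $K$ for small $\epsilon>0$ and tend to the origin.
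\end{proof}

\subsection{No Zero Eigenvalue}
The chain can be unstable even when the third variable decays at a linear rate. Let $h(s)=e^{-1/s}$ for $s>0$ and $h(s)=0$ for $s\le0$, and consider
\begin{equation}\label{flat}
\dot x=y,\qquad\dot y=-x-h'(-x)z,\qquad\dot z=h(y)-z .
\end{equation}

\begin{lemma}\label{nondeg}
Near the origin, system \eqref{flat} is $C^\infty$ and admissible for $x\rightleftarrows y\rightleftarrows z$. The origin has eigenvalues $-1,\pm i$ and is unstable.
\end{lemma}
\begin{proof}
The signs and the eigenvalues are immediate. Let $\varrho=(x^2+y^2)^{1/2}$ and $V=\varrho^2/2-h(-x)z$. Near the origin $V$ is comparable to $\varrho^2$, and
\[
\dot V=h(-x)z-h(-x)h(y).
\]
Suppose that a solution with $z(0)=0$ and $\varrho(0)>0$ stays in a sufficiently small fixed ball. It has $z\ge0$. Take a time interval of length $4\pi$ which starts with $\varrho=\varrho_0$. As $h'(-x)=O(\varrho^3)$, on this interval $(x,y)$ is within $O(\varrho_0^3)$ of a uniform rotation. Hence
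\[
h(-x)h(y)\le e^{-2\sqrt2/\varrho}\le e^{-2.8/\varrho_0}.
\]
There is a subinterval of fixed length on which $y\ge0.9\varrho_0$, and a later one on which $-x\ge0.9\varrho_0$. On the later one $z\ge c\,h(0.9\varrho_0)$. So $V$ increases by at least
\[
c\,h(0.9\varrho_0)^2-4\pi e^{-2.8/\varrho_0}\ge e^{-2.4/\varrho_0}.
\]
Thus the sequence $V(4\pi j)$ increases, and so its increments are bounded below by a positive constant. This contradicts boundedness.
\end{proof}

Combining these examples with the previous sections gives the classification.

\begin{theorem}\label{class}
For a directed graph $G$ the following are equivalent:
\begin{enumerate}
\item $G$ satisfies (G1) and (G2).
\item Every isolated zero of every admissible $C^\infty$ field is stable.
\item Every isolated zero of every admissible polynomial field on $\R^n$ of degree at most five is stable.
\item Every zero with invertible Jacobian of every admissible $C^\infty$ field is stable.
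\end{enumerate}
Moreover, every isolated zero of every damped admissible $C^1$ field is stable if and only if $G$ satisfies (G1), and then it is asymptotically stable.
\end{theorem}
\begin{proof}
Sufficiency is given by Theorems \ref{damped} and \ref{suff}. For necessity we define an unstable system on a subgraph and put $\dot x_i=-x_i$ at the other vertices.

\emph{Case 1: $G$ has a circuit of length $m\ge3$.} On it take $\dot x_1=-x_1/4-x_m$ and $\dot x_i=-x_i/4+x_{i-1}$ for $2\le i\le m$. This linear field is damped and invertible. Its eigenvalue $e^{i\pi/m}-1/4$ has positive real part.

\emph{Case 2: (G1) fails and there is no such circuit.} Every arc inside a component lies on a 2-circuit, so a component with at least three vertices contains $x\rightleftarrows y\rightleftarrows z$. Apply Lemmas \ref{chain} and \ref{nondeg}.

\emph{Case 3: (G1) holds and (G2) fails.} Put the oscillator $\dot x=y$, $\dot y=-x$ on both components, and take a shortest directed path from the first to the second. Give each interior vertex the equation $\dot u=-u+(\text{its predecessor})$, and add to the equation of the last vertex its predecessor. This linear field is admissible and invertible. The second oscillator is forced at its own frequency, so there are unbounded solutions.
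\end{proof}

\begin{remark}
In these examples no entry of the Jacobian changes sign. Reflections $x_i\mapsto-x_i$ give the arcs any prescribed signs for which the circuits are negative. So Theorem \ref{class} also holds for a signed graph without positive circuits, where each arc prescribes $a_{ij}\ge0$ or $a_{ij}\le0$. Cases 1 and 3 are the classical linear obstructions.
\end{remark}

\subsection{Zero Eigenvalue with Multiplicity $n-2$}
It remains to show that the smoothness in Theorem \ref{suff} has the right order. We use the graph
\begin{equation}\label{path}
z_1\to z_2\to\dots\to z_k\to y\rightleftarrows x,\qquad k=n-2,
\end{equation}
which satisfies (G1) and (G2). The variable $z_1$ is a clock and $z_2$ oscillates slowly. Each further variable replaces the speed of the oscillation by its square root, until it is fast enough to excite $(x,y)$.

Fix an odd nondecreasing $C^\infty$ function $d$ with $d=0$ on $[-1,1]$ and $d=3$ on $[2,\infty)$. We say that a periodic function \emph{switches at speed $v$} if in each period it lies in $[-\frac12,\frac12]$ during just two time intervals, crossing once upward and once downward, with speed at least $v$ throughout.

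\begin{lemma}\label{amp}
Let $k\ge3$ and $0<\mu\le1/20$. There is $c>0$ such that for every large integer $M$ the equations
\begin{equation}\label{ampeq}
u_2=\sin(t/M),\qquad\dot u_i=\mu\big(u_{i-1}-d(u_i)\big)\quad(3\le i\le k)
\end{equation}
have a $2\pi M$-periodic solution with $|u_i|\le2$ in which $u_k$ switches at speed $v=cM^{-2^{2-k}}$.
\end{lemma}
\begin{proof}
The function $u_2$ switches at speed $1/(2M)$, and its stays above $\frac12$ and below $-\frac12$ have length $2\pi M/3$. Suppose that $|u_{i-1}|\le2$, that $u_{i-1}$ switches at speed $v_{i-1}$, and that its stays are longer than $6/\mu$. The interval $[-2,2]$ is forward invariant for $u_i$. So the period map has a fixed point there, and we take the corresponding solution.

Let $(\alpha,\beta)$ be a maximal interval on which $u_{i-1}>0$. There $\dot u_i>0$ whenever $u_i\le1$, and $\dot u_i\ge\mu/2$ if also $u_{i-1}\ge\frac12$. So $u_i\ge1$ at most $6/\mu$ after $u_{i-1}$ reaches $\frac12$, and this persists until $\beta$. The same argument on the preceding interval gives $u_i(\alpha)\le-1$. Hence $u_i$ crosses $[-1,1]$ once in each direction per period, and its stays are shorter than those of $u_{i-1}$ by at most $6/\mu$.

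Let $t\in(\alpha,\beta)$ with $|u_i(t)|\le\frac12$, and put $p=u_{i-1}(t)$, so that $\dot u_i(t)=\mu p$. If $p<\frac12$, then $u_{i-1}$ is still in its upward crossing, and $t-\alpha\le p/v_{i-1}$. During this time $u_i$ has risen from $-1$ to at least $-\frac12$ with speed at most $\mu p$. Thus $\mu p^2/v_{i-1}\ge\frac12$. The downward crossing is treated in the same way. So $u_i$ switches at speed $\min\{\mu/2,\sqrt{\mu v_{i-1}/2}\}$, and the lemma follows by induction.
\end{proof}

\begin{lemma}\label{res}
Let $r\ge1$. For the solution of Lemma \ref{amp} there is a smooth $\varphi$ supported in $[-\frac12,\frac12]$ with $\|\varphi\|_{C^r}\le1$ and
\[
\Big|\int_0^{2\pi M}\varphi(u_k(t))e^{it}dt\Big|\ge c_rv^{r+1},
\]
where $c_r>0$ depends only on $r$.
\end{lemma}
\begin{proof}
Let $t_+(s)$ and $t_-(s)$ be the times at which $u_k=s$ in the upward and the downward crossing. During the crossings $v\le|\dot u_k|\le2\mu\le\frac1{10}$. So $t_+-t_-$ increases by at least $10>2\pi$ on $[-\frac14,\frac14]$, and at some $s_0$ in this interval $t_+(s_0)\equiv t_-(s_0)$ modulo $2\pi$.

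Fix a nonzero bump function $\chi_0\ge0$ supported in $[-1,1]$ with $\|\chi_0\|_{C^r}\le1$, and put $\varphi(s)=v^r\chi_0((s-s_0)/v)$. Wherever $\varphi(u_k(t))\ne0$, the time $t$ is within $1$ of $t_+(s_0)$ modulo $2\pi$. Hence the modulus of the integral is at least
\[
\cos1\int_0^{2\pi M}\varphi(u_k)\,dt\ge\cos1\cdot v^{r+1}\int\chi_0 .\qedhere
\]
\end{proof}

\begin{theorem}\label{lower}
Let $r\ge1$ be an integer with $r(r+1)<2^{n-4}$. There is a $C^r$ field on $\R^n$, admissible for the graph \eqref{path}, whose only zero is the origin and for which the origin is unstable.
\end{theorem}
\begin{proof}
We place copies of \eqref{ampeq} at a sequence of scales. For $m\ge1$ let
\[
p_m=2^{-m},\qquad\ell_m=p_m/10,\qquad\mu_m=2^{-m^2}/20,\qquad\sigma_m(s)=(s-p_m)/\ell_m .
\]
The intervals $|\sigma_m|\le3$ are disjoint and lie in $(0,\infty)$. Let $N_1<N_2<\cdots$ be large integers, chosen below, and put
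\[
M_m=2^{m^2}N_m^r,\qquad T_m=2\pi M_mN_m,\qquad\kappa_m=\ell_m/T_m .
\]
Let $\varphi_m$ be given by Lemmas \ref{amp} and \ref{res} for $\mu_m$ and $M_m$. Define odd functions $\kappa,\Delta$ by setting, for $s\ge0$,
\[
\kappa=\sum_m(\kappa_m-\kappa_{m+1})\frac{3+d(\sigma_m+3)}6,\qquad
\Delta=\sum_m\mu_m\ell_m\big(3+d(\sigma_m)\big).
\]
Each term vanishes near $s=0$, and the series converge with all derivatives. So $\kappa$ and $\Delta$ are smooth and nondecreasing, and they vanish only at $0$. We have $\kappa=\kappa_m$ where $-1\le\sigma_m\le0$, and $\Delta=\Delta(p_m)+\mu_m\ell_md(\sigma_m)$ where $|\sigma_m|\le3$.

Let $\chi$ be a smooth function supported in $(-3,3)$ and equal to $1$ on $[-2,2]$. Put
\begin{align*}
\Psi&=\Delta+\sum_m\frac{\ell_m}{M_m}\chi(\sigma_m)\cos(2\pi N_m\sigma_m),\\
\Phi&=\Delta+\sum_m\mu_m\ell_m\chi(\sigma_m)\big(\sigma_m-d(\sigma_m)\big),\qquad
\Omega=\sum_m\mu_m\varphi_m(\sigma_m).
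\end{align*}
In each of these sums the $m$th term has $C^r$ norm at most $C2^{-m^2}\ell_m^{-r}$, whatever $N_m$ is. So $\Psi,\Phi,\Omega$ are $C^r$, and they vanish at $0$. The system
\begin{gather*}
\dot z_1=-\kappa(z_1),\qquad\dot z_2=\Psi(z_1)-\Delta(z_2),\qquad\dot z_i=\Phi(z_{i-1})-\Delta(z_i)\quad(3\le i\le k),\\
\dot x=y,\qquad\dot y=-x+\Omega(z_k)
\end{gather*}
is admissible for \eqref{path}. Solving the equations in order shows that its only zero is the origin.

Fix $m$. Let $u_1=-t/T_m$, and let $u_2,\dots,u_k$ be the periodic solution for $\mu_m,M_m$. Substitution shows that $z_i=p_m+\ell_mu_i$ solves the $z$ equations for $0\le t\le T_m$. Take $x(0)=y(0)=0$. These initial points tend to the origin as $m\to\infty$. The forcing $\Omega(z_k)=\mu_m\varphi_m(u_k)$ runs through $N_m$ periods of length $2\pi M_m$, so
\[
|(x,y)(T_m)|=\mu_mN_m\Big|\int_0^{2\pi M_m}\varphi_m(u_k)e^{it}dt\Big|\ge c(m)\,N_m^{\,1-r(r+1)2^{4-n}},
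\]
where $c(m)>0$ does not depend on $N_m$. The exponent is positive. We choose the $N_m$ successively, so large that Lemma \ref{amp} applies and the right side is at least $1$. Then the origin is unstable.
\end{proof}

\begin{corollary}
Let $r(n)$ be the least positive integer $r$ such that, for every graph on $n$ vertices satisfying (G1) and (G2), every isolated zero of every admissible $C^r$ field is stable. Then
\[
\tfrac14\,2^{n/2}-1<r(n)<2\cdot2^{n/2}+3 .
\]
\end{corollary}
\begin{proof}
Theorem \ref{suff} gives the upper bound, and Theorem \ref{lower} gives $r(n)(r(n)+1)\ge2^{n-4}$.
\end{proof}

\end{document}
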